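# A trade-off between face dimension and number of steps in the dual transportation problem

Claude

*Autonomous unpublished manuscript*

The simplex algorithm follows edges of the dual transportation polyhedron, whereas the Hungarian method may cross faces of higher dimension. We determine how many steps this freedom can save. Let $m\ge n>k\ge 1$, and admit straight steps inside faces of dimension at most $k$. In the worst case $\Theta(mn/k^2)$ steps are necessary and sufficient to join two vertices of an $m\times n$ problem. If the directions must be coverings, the step lengths being free, the answer is $\Theta(mn/k)$. If each step must also keep a zero in every row and column, as in the Hungarian method, the answer is exactly $(m-1)(n-1)$, as it is for edges. For the assignment problem, started at the standard vertex, the first two orders also hold for strictly descending walks to an optimum. For arbitrary integer supplies and demands with total $r$, such walks satisfy the upper bounds with $(m+n)^2\log r$ in place of $mn$.

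## 1. Introduction

Schmid [15] described Kuhn's Hungarian method [12] as a walk in the polyhedron of feasible dual solutions. A covering of the zeros gives the direction of a step and determines the dimension of the face that is crossed. The simplex algorithm is the case of dimension one. This suggested to him that the Hungarian method is the stronger of the two, and it raises the question of how the number of steps depends on the dimension allowed.

Two extreme cases are known. Balinski [1] proved that any two vertices are joined by at most $(m-1)(n-1)$ edges, and that this is sharp. Borgwardt, Finhold and Hemmecke [5] proved that $m+n-2$ circuit steps suffice when there is no limit on the dimension. Further kinds of walks are compared in [4]. For intermediate dimension $k$ we know of no earlier bound except the obvious one: in a non-degenerate polyhedron $k$ consecutive edges lie in a face of dimension at most $k$, so that $O(mn/k)$ straight steps suffice.

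We shall settle all intermediate cases up to absolute constants. For $m\ge n>k\ge1$, the worst-case number of steps of dimension at most $k$ needed to join two vertices is as follows.

| Steps admitted | Number of steps |
|---|---|
| along coverings, keeping a zero in each row and column | $(m-1)(n-1)$ |
| along coverings, of any feasible length | $\Theta(mn/k)$ |
| in any direction, continued to the boundary | $\Theta(mn/k^2)$ |

Thus the possible gain is quadratic in the dimension. In a square problem, faces of dimension $\sqrt n$ allow $O(n)$ steps, and faces of dimension $\varepsilon n$ allow $O(\varepsilon^{-2})$ steps. Yet steps of the kind used by the Hungarian method gain nothing in the worst case, however the coverings are chosen.

The upper bounds are proved in Section 4, where they are also extended to dual network flow polyhedra. Section 5 treats descent from the standard vertex, and Section 6 the lower bounds. All results count steps; we do not claim a better running time for the transportation problem.

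## 2. The dual transportation problem

Let $m,n\ge2$. Let $a_1,\dots,a_m$ and $b_1,\dots,b_n$ be positive integers with $\sum a_i=\sum b_j=r$, and let $C=(c_{ij})$ be a real $m\times n$ matrix.

**Problem D.** Maximize $\sum a_iu_i+\sum b_jv_j$ subject to $u_i+v_j\le c_{ij}$ for all $i,j$.

We regard the rows and columns as a set $V$ of $N=m+n$ nodes, and the cell $(i,j)$ as an arc from row $i$ to column $j$. Put $\pi_i=u_i$, $f_i=a_i$ on the rows and $\pi_j=-v_j$, $f_j=-b_j$ on the columns. A *potential* $\pi\in\mathbb R^V$ defines the matrix $A(\pi)$ with entries

$$a_{ij}=c_{ij}-\pi_i+\pi_j. \tag{2.1}$$

The matrix determines $\pi$ up to an additive constant. The nonnegative matrices of this form make up a polyhedron $\mathcal P$, and Problem D asks for the minimum of $\varphi(A(\pi))=-f\cdot\pi$ on $\mathcal P$. Unlike [15], we do not truncate $\mathcal P$ by a bound on $\varphi$. For $g\in\mathbb R^V$ and $H\subseteq V$ we write $g(H)=\sum_{v\in H}g_v$.

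Let $G_A$ be the set of zeros of $A$. For a set $F$ of cells, let $\rho(F)$ be $N$ minus the number of components of the undirected graph $(V,F)$, isolated nodes included. This is the rank function of a graphic matroid, so it is monotone and submodular.

A *step* is a segment from a matrix $A\in\mathcal P$ to another matrix $B\in\mathcal P$. Its *dimension* is that of the smallest face containing it. The interior points of the segment have exactly the zeros $G_A\cap G_B$. These zeros are preserved precisely when the potential is shifted by a constant on each of their components. Hence, as in [15, Theorem 3.4],

$$\dim(A,B)=N-1-\rho(G_A\cap G_B), \tag{2.2}$$

and $A$ is a vertex if and only if $(V,G_A)$ is connected. We call a step

- *full*, if $B$ has a zero which $A$ has not, so that the step cannot be prolonged;
- *Boolean*, if the potential is raised by some $\alpha>0$ on a set $H$ and is unchanged elsewhere;
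- *non-isolated*, if $G_A\cap G_B$ meets every row and every column.

A Boolean step has the form $B=A+\alpha Z$, where $Z$ is a covering of $A$ in the sense of [15] and has entries $0,\pm1$. It decreases $\varphi$ exactly when $f(H)>0$. A reduction-step of the Hungarian method with a minimal covering has all three properties [15, proof of Theorem 4.1]. So has an edge between two vertices.

The *standard vertex* $A^\circ$ is obtained from $C$ by subtracting the first row from every row, and then subtracting from each row its minimum. Its first row vanishes and every row contains a zero, so it is a vertex. It is the starting point of Balinski's signature method [2].

## 3. Characterization of vertices by flows

We shall describe vertices by integer vectors. The description combines the signatures of [1, 2] with Cunningham's strongly feasible trees [7], in a form that needs no assumption of non-degeneracy.

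Fix a node $o$, the *root*, and call a potential *normalized* if $\pi_o=0$. Let $g\in\mathbb R^V$ with $g(V)=0$. A matrix $A(\pi)\in\mathcal P$ and its potential are *$g$-optimal* if they maximize $g\cdot\pi$. A *$g$-flow on $A$* is a nonnegative function $x$ on the cells, vanishing outside $G_A$, whose outflow minus inflow at each node $v$ is $g_v$.

We use three standard consequences of duality and total unimodularity:

- A matrix of $\mathcal P$ is $g$-optimal if and only if there is a $g$-flow on it.
- Such a flow is then a $g$-flow on every $g$-optimal matrix.
- If all $g_v$ are integer multiples of $\Delta$, the flow can be chosen with values in $\Delta\mathbb Z$.

A $g$-flow $x$ *anchors* $A$ if from every node there is a path to $o$ which uses only arcs of $G_A$ forwards and arcs with $x>0$ backwards. An anchored matrix is a vertex.

**Lemma 3.1.** *Let $\pi$ be normalized and let $x$ be a $g$-flow on $A=A(\pi)\in\mathcal P$. Then $x$ anchors $A$ if and only if $\pi$ is the coordinatewise greatest normalized $g$-optimal potential.*

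**Proof.** Suppose that $x$ anchors $A$. Let $\pi'$ be normalized and $g$-optimal, and put $d=\pi'-\pi$. On a zero $(i,j)$ of $A$, feasibility of $\pi'$ gives $d_i\le d_j$, and equality holds if $x_{ij}>0$. So $d$ does not decrease along the paths to $o$, and $d_v\le d_o=0$ for all $v$.

Conversely, suppose that the set $U$ of nodes without such a path is not empty. No zero of $A$ leaves $U$, and no arc with positive flow enters $U$. Hence $g(U)=0$, and raising $\pi$ slightly on $U$ gives a greater normalized $g$-optimal potential. ∎

When this greatest potential exists, we denote its matrix by $A[g]$.

**Lemma 3.2.** *Let $g(V)=0$, $g\ge0$ on the rows, $g<0$ on the columns, and $g_o\ne0$. Then $A[g]$ exists.*

**Proof.** The transportation problem with marginals given by $g$ is feasible; let $x$ be an optimal flow. The normalized $g$-optimal potentials form a nonempty polyhedron defined by bounds on differences of coordinates. It is therefore closed under coordinatewise maxima. If it is bounded above, an element maximizing the sum of the coordinates is the greatest one.

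Let $l=o$ if $o$ is a column, and otherwise choose a column $l$ with $x_{ol}>0$. In both cases $\pi_l$ is constant on this polyhedron. Every row satisfies $\pi_i\le c_{il}+\pi_l$. Every column $j$ receives flow from some row $i$, and then $\pi_j=\pi_i-c_{ij}$. So all coordinates are bounded above. ∎

**Lemma 3.3** (cf. [1]). *Let $o$ be a row. Every vertex of $\mathcal P$ equals $A[g]$ for an integer vector $g$ such that*

$$g(V)=0,\qquad g=-1\text{ on the columns},\qquad g\ge0\text{ on the rows},\qquad g_o\ge1. \tag{3.1}$$

**Proof.** Take a spanning tree of zeros, rooted at $o$, and send one unit to every column from its parent row. This is a $g$-flow with $g$ as in (3.1). The tree paths to $o$ show that it anchors the vertex. ∎

## 4. Walks across faces of small dimension

Let $A=A(\pi)$ and $A'=A(\pi')$ belong to $\mathcal P$. Put $d=\pi'-\pi$, and let $\lambda_0<\dots<\lambda_q$ be the values of $d$, so that $q\le N-1$. The *sweep* from $A$ to $A'$ is the sequence

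$$B_t=A\bigl(\pi+\min(d,\lambda_t)\bigr),\qquad t=0,1,\dots,q. \tag{4.1}$$

Here $B_0=A$ and $B_q=A'$. Step $t$ is Boolean and raises the set $H_t=\{v:d_v\ge\lambda_t\}$. This is the usual decomposition into level sets, or the tropical segment of [8]. The function

$$\lambda\mapsto a_{ij}-\min(d_i,\lambda)+\min(d_j,\lambda)$$

is monotone. So every entry changes monotonically during the sweep, and all $B_t$ belong to $\mathcal P$.

Two vertices $A[g]$ and $A[g']$ may have very few common zeros even when $g'$ is close to $g$. The main point of our argument is that the sweep between them still stays in faces of small dimension.

**Lemma 4.1.** *Let $g,g'\in\Delta\mathbb Z^V$ satisfy $\sum_v|g'_v-g_v|\le2h\Delta$, and suppose that $A=A[g]$ and $A'=A[g']$ exist. Then each step of the sweep from $A$ to $A'$ has dimension at most $h$. The set $H$ raised in such a step satisfies*

$$g'(H)>g(H),\qquad g'(H)\ge0,\qquad g'(H)>0\ \text{ if } o\in H. \tag{4.2}$$

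**Proof.** Let $H=H_t$ and $L=V\setminus H$. Choose a $g$-flow $x$ on $A$ and a $g'$-flow $x'$ on $A'$, both with values in $\Delta\mathbb Z$. By Lemma 3.1 they anchor $A$ and $A'$.

A zero $(i,j)$ of $A$ has $d_i\le d_j$, and a zero of $A'$ has $d_i\ge d_j$. Thus the zeros of $A$ between the two sets are directed from $L$ to $H$, and those of $A'$ from $H$ to $L$.

Consider the graph formed on $H$ by the zeros of $A$, and let $p$ be the number of its components not containing $o$. An anchoring path starting in such a component must leave it for a node of $L$. It can do so only backwards, along an arc with $x\ge\Delta$. Different components give different arcs, and no flow of $x$ leaves $H$. Therefore

$$-g(H)\ge p\Delta.$$

Similarly, let $p'$ be the number of components not containing $o$ in the graph formed on $L$ by the zeros of $A'$. Each of them is entered from $H$ by an arc with $x'\ge\Delta$, and no flow of $x'$ enters $H$. Therefore

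$$g'(H)\ge p'\Delta.$$

By (4.1), the zeros of $A$ inside $H$ and the zeros of $A'$ inside $L$ are zeros of both $B_{t-1}$ and $B_t$. Together they form $p+p'+1$ components. Since $g'-g$ has sum zero, (2.2) gives

$$\dim(B_{t-1},B_t)\le p+p'\le\frac{g'(H)-g(H)}{\Delta}\le h.$$

Both $H$ and $L$ are nonempty. Hence $p+p'\ge1$, and $p'\ge1$ if $o\in H$. This proves (4.2). ∎

A second factor is gained by replacing runs of consecutive steps by single segments.

**Lemma 4.2.** *Let $B_0,\dots,B_q$ be a sweep which ends at a vertex and whose steps have dimension at most $h$. Let $k\ge h$. Then some subsequence leads from $B_0$ to $B_q$ in at most $\lceil (N-1)/(k-h+1)\rceil$ full steps of dimension at most $k$.*

**Proof.** Put $Y_t=G_{B_t}\cap G_{B_q}$ and $\rho_t=\rho(Y_t)$. The entries are monotone and nonnegative, so a zero which appears during the sweep stays to the end, and $Y_0\subseteq\dots\subseteq Y_q$. We have $\rho_q=N-1$. For $t<q$ we have $\rho_t<N-1$, because $B_t\ne B_q$.

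Let $s<t$ and $F=G_{B_s}\cap G_{B_t}$. Then $Y_s\subseteq F\cap Y_{t-1}$. Every common zero of $B_{t-1}$ and $B_t$ lies in $F\cup Y_{t-1}$, since it is either a zero of $B_s$ or has appeared later. By submodularity,

$$N-1-h\le\rho(F\cup Y_{t-1})\le\rho(F)+\rho_{t-1}-\rho_s,$$

that is,

$$\dim(B_s,B_t)\le h+\rho_{t-1}-\rho_s. \tag{4.3}$$

From $B_s$ go to the first $B_t$ with $\rho_t-\rho_s\ge k-h+1$, or to $B_q$ if there is none. By (4.3) this step has dimension at most $k$. It is full, because $\rho_t>\rho_s$. Each step except possibly the last increases the rank by at least $k-h+1$, and the bound follows. ∎

**Theorem 4.3.** *Let $1\le h\le k$. Any two vertices of $\mathcal P$ can be joined*

*(a) by at most $(N-1)\lceil (n-1)/k\rceil$ Boolean steps of dimension at most $k$, not necessarily full;*

*(b) by at most $\lceil (N-1)/(k-h+1)\rceil\,\lceil (n-1)/h\rceil$ full steps of dimension at most $k$.*

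**Proof.** By Lemma 3.3 the vertices are $A[g]$ and $A[g']$, with $g$ and $g'$ as in (3.1). Both vectors distribute $n$ units over the rows and give at least one to the root. So $g$ can be changed into $g'$ by at most $n-1$ transfers of one unit, each from a row that has too many to a row that has too few. All intermediate vectors satisfy (3.1), and by Lemma 3.2 they define vertices.

Carry out the transfers $h$ at a time, and join consecutive vertices by sweeps. There are at most $\lceil(n-1)/h\rceil$ sweeps, and by Lemma 4.1 their steps have dimension at most $h$. The choice $h=k$ gives (a), and Lemma 4.2 gives (b). ∎

Formula (2.1) also makes sense on the arcs of any weakly connected directed graph. The resulting $\mathcal P$ is a dual network flow polyhedron. For its edge diameter, [6] gives the bound $\min\{(N-1)|E|,N^3/6\}$, where $E$ is the set of arcs; see also the pivoting rules of [14].

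**Theorem 4.4.** *For every dual network flow polyhedron on $N$ nodes, Theorem 4.3 holds with $2(N-1)$ in place of $n-1$. In particular, for $k\le N$ any two vertices are joined by $O(N^2/k^2)$ full steps of dimension at most $k$.*

**Proof.** Formula (2.2) and Lemmas 3.1, 4.1 and 4.2 do not use that the graph is bipartite or complete. Choose rooted spanning trees $T,T'$ of zeros for the two vertices. Let $x$ be $1$ on the arcs of $T$ directed away from the root and $0$ elsewhere, and define $x'$ from $T'$ in the same way. Write $\partial y$ for the vector of net outflows of a function $y$ on the arcs. The flows $x,x'$ anchor the two vertices, which are therefore $A[\partial x]$ and $A[\partial x']$.

We claim that $A[\partial y]$ exists whenever $y\ge x$. Up to a constant, $\partial y\cdot\pi$ equals $-\sum y_{ij}a_{ij}$. So an optimum exists, and on the optimal set $a_{ij}$ is bounded wherever $x_{ij}=1$. Along each arc of $T$, the potential of the child is then bounded above by that of the parent plus a constant. For arcs directed towards the root this is just feasibility. The normalized optimal potentials are thus bounded above, and the claim follows as in Lemma 3.2. The same holds for $y\ge x'$.

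Pass from $x$ to $x+x'$ and then to $x'$, changing one unit on one arc at a time. There are at most $2(N-1)$ changes, and each is a transfer of one unit in $\partial y$. Now conclude as in Theorem 4.3. ∎

## 5. Descent to an optimal solution

A walk is *descending* if every step strictly decreases $\varphi$. For $h\ge1$ put

$$w(h)=\min\Bigl\{\Bigl\lceil\frac{r-2}{h}\Bigr\rceil,\ \Bigl\lceil\frac{N-1}{h}\Bigr\rceil\log_2(4rN)\Bigr\}.$$

The second term will come from scaling the supplies, a device of Edmonds and Karp [9] which was applied to dual pivots in [14].

**Theorem 5.1.** *Let $1\le h\le k$. From the standard vertex $A^\circ$ an optimal vertex of Problem D can be reached*

*(a) by a descending walk of at most $(N-1)\,w(k)$ Boolean steps of dimension at most $k$, not necessarily full;*

*(b) by a descending walk of at most $\lceil(N-1)/(k-h+1)\rceil\,w(h)$ full steps of dimension at most $k$.*

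**Proof.** A subsequence of a descending walk is descending. By Lemma 4.2 it is therefore enough to reach an optimal vertex by at most $w(h)$ descending sweeps between vertices, with steps of dimension at most $h$. We give one construction for each term of $w(h)$.

*First construction.* Transposing the problem does not affect the assertion. We may thus assume that the first column of the initial vertex vanishes and that every other column contains a zero. Take the first column as root.

For each column $j\ne o$ send $b_j$ units along one of its zeros, and let $l_i$ be the total sent from row $i$. Send a further $\max(0,a_i-l_i)$ units from row $i$ to $o$. This flow anchors the initial vertex. Its vector $g$ has $g_i=\max(a_i,l_i)$ on the rows and agrees with $f$ on the columns other than $o$. Since $\sum l_i\le r-1$ and all $a_i\ge1$, we have $\sum_i(g_i-a_i)\le r-2$.

Lower the $g_i$ to $a_i$ by a total of at most $h$ units at a time, raising $g_o$ by the same amount. Lemma 3.2 applies throughout, and at most $\lceil(r-2)/h\rceil$ sweeps lead to the optimal vertex $A[f]$.

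Let $H$ be raised in the sweep between consecutive vectors $g,g'$. Only the root coordinate increases, so $g'(H)>g(H)$ forces $o\in H$. Off the root we have $f\le g'$, and both vectors have sum zero. Hence $f(H)\ge g'(H)>0$ by (4.2), and the step descends.

*Second construction.* Take the first row as root. For $v\ne o$ let $g^\Delta_v$ be the largest multiple of $\Delta$ strictly less than $f_v$, and determine $g^\Delta_o$ by $g^\Delta(V)=0$.

Begin with the least power of two $\Delta>r$. Then $g^\Delta$ is $-\Delta$ on the columns and $0$ on the rows other than $o$. The flow with value $\Delta$ on each cell of the first row anchors $A^\circ$, so $A^\circ=A[g^\Delta]$.

Halve $\Delta$ until $\Delta\le1/N$. This takes at most $\log_2(4rN)$ halvings. In each of them, every coordinate other than $o$ increases by $0$ or $\Delta/2$. Carry out these increases $h$ at a time, compensating at the root. Lemma 3.2 applies to all intermediate vectors, and Lemma 4.1 applies with the unit $\Delta/2$. Only the root coordinate decreases, so $g'(H)>g(H)$ now forces $o\notin H$. Hence $f(H)>g'(H)\ge0$, and every step descends.

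It remains to show that the last vertex $A[g]$ is optimal. For the last vector, $|f(H)-g(H)|\le(N-1)\Delta<1$ for all $H$. Suppose that adding $d$ to the potential gave a better feasible solution. Then some upper level set $H$ of $d$ would have $f(H)>0$. Since $f$ is integral, $f(H)\ge1$, and so $g(H)>0$. But no zero of $A[g]$ leaves such a set, and a $g$-flow on $A[g]$ shows that $g(H)\le0$. This is a contradiction. ∎

For rational $C$, all walks of Sections 4 and 5 can be computed in polynomial time, since each vertex $A[g]$ is found by two linear programs.

## 6. Lower bounds

Put $K=(mn)!+1$ and

$$c_{ij}=(mn-ij)K^{mn}+K^{(i-1)n+j-1}. \tag{6.1}$$

The first term gives the Monge property [10]; matrices of this product form are familiar hard instances [13]. The second term excludes accidental coincidences between entries. Generic costs serve a similar purpose in [6].

For $i<i'$ and $j<j'$ we have $c_{ij}+c_{i'j'}<c_{ij'}+c_{i'j}$, and the same inequality holds for each $A\in\mathcal P$. So $(i,j')$ and $(i',j)$ cannot both be zeros of $A$. In other words, $G_A$ is a chain in the coordinatewise order of the cells.

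Every chain extends to a maximal chain, which we call a *staircase*. A staircase $Q$ has $N-1$ cells, one on each antidiagonal $i+j=s$ for $2\le s\le N$. Let $Q(s)$ be the row of that cell. Thus

$$Q(2)=1,\qquad Q(N)=m,\qquad Q(s+1)-Q(s)\in\{0,1\}.$$

The pointwise maximum and minimum of two staircases are staircases. We put $\|Q-Q'\|=\sum_s|Q(s)-Q'(s)|$.

The zeros of $A^\circ$ include the first row and meet every row. They therefore form the least staircase $Q^\circ$, consisting of the first row and the last column. Using the last row instead of the first gives a vertex $A^*$ whose zeros form the greatest staircase, consisting of the first column and the last row.

**Lemma 6.1.** *In a walk of $S$ Boolean steps, at most $N-1+S$ different cells occur as zeros of the matrices visited.*

**Proof.** Let $X$ be the set of these cells, let $\pi$ be the normalized initial potential, and let step $t$ add $\alpha_tZ^t$. For each $(i,j)\in X$ there is a time $\tau$ with

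$$c_{ij}=\pi_i-\pi_j-\sum_{t\le\tau}\alpha_tz^t_{ij}.$$

So $(c_{ij})_{(i,j)\in X}$ lies in the column space of a matrix with entries $0,\pm1$ and $N-1+S$ columns. If $|X|$ were larger than this number, Cramer's rule would give integers $y_{ij}$, not all zero, with $|y_{ij}|<K$ and $\sum y_{ij}c_{ij}=0$. Let $e$ be the least exponent $(i-1)n+j-1$ for which $y_{ij}\ne0$. By (6.1) the sum is not divisible by $K^{e+1}$, a contradiction. ∎

**Lemma 6.2.** *Let $Q,Q'$ be staircases.*

*(a) If they differ on at most $k$ antidiagonals, then $\|Q-Q'\|\le\lfloor(k+1)^2/4\rfloor$.*

*(b) If $Q\le Q'$, then $Q'$ can be reached from $Q$ through staircases by increasing one value by $1$ at a time.*

**Proof.** (a) The function $|Q(s)-Q'(s)|$ vanishes at both ends and changes by at most $1$ between neighbours. If it reaches a level $l\ge1$, its value is exactly $l$ at the first and the last place where it does so. Summing the sizes of the level sets, we get at most $k+(k-2)+(k-4)+\cdots=\lfloor(k+1)^2/4\rfloor$, where only positive terms are counted.

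(b) Take a maximal interval on which $Q<Q'$. The increment of $Q$ is $0$ on entering it and $1$ on leaving it. So at some point of the interval an increment $0$ is followed by an increment $1$. Increase $Q$ there and repeat. ∎

The next proof uses the uncrossing argument of Bienstock and Seymour [3], followed by a grouping in the manner of Hong and Kung [11].

**Lemma 6.3.** *Let $X$ be a set of cells with $|X\setminus Q^\circ|\le S$, where $S\ge1$. Suppose that there are staircases $Q^\circ=Q_0,Q_1,\dots,Q_T$ with*

$$|Q_t\setminus X|\le k,\qquad \sum_s\max\bigl(0,Q_t(s)-Q_{t-1}(s)\bigr)\le1,\qquad \|Q_T-Q^\circ\|\ge M \tag{6.2}$$

*for all $t$. Then $S\ge M/(k+1)-k+1$.*

**Proof.** Write $\kappa(Q)=|Q\setminus X|$. Among all such sequences of length $T$, choose one minimizing $\sum\kappa(Q_t)$ and, subject to that, $\sum\|Q_t-Q^\circ\|$. We show that it is nondecreasing. Certainly $Q_0\le Q_1$.

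For $t\ge2$ let $U$ and $W$ be the maximum and the minimum of $Q_{t-1}$ and $Q_t$. Comparing each antidiagonal gives

$$\kappa(U)+\kappa(W)=\kappa(Q_{t-1})+\kappa(Q_t).$$

If $\kappa(U)<\kappa(Q_t)$, replacing $Q_t$ by $U$ would preserve (6.2) and contradict minimality. Hence $\kappa(W)\le\kappa(Q_{t-1})$. Then replacing $Q_{t-1}$ by $W$ preserves (6.2), and minimality forces $W=Q_{t-1}$.

Each change in the sequence therefore brings in one cell. These cells are distinct and lie outside $Q^\circ$, so at most $S$ of them belong to $X$. Divide the changes into at most $\lceil S/k\rceil$ consecutive groups, each bringing in at most $k$ cells of $X$.

The staircase after a group has at most $2k$ cells which were absent before it: at most $k$ in $X$ and at most $k$ outside $X$. By Lemma 6.2(a) the two staircases have distance at most $k(k+1)$. Thus

$$M\le k(k+1)\lceil S/k\rceil\le(k+1)(S+k-1).\qquad∎$$

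We consider walks starting at $A^\circ$ in two cases.

*Case I.* The walk ends at $A^*$. Put $M=(m-1)(n-1)$ and $M'=m+n-3$.

*Case II.* We have $m=n\ge3$, all $a_i$ and $b_j$ equal $1$, and the walk ends at an optimal matrix. Put $M=(n-1)(n-2)/2$ and $M'=n-2$.

**Theorem 6.4.** *Let $C$ be given by (6.1), and let a walk as in Case I or II have $S$ steps. The steps need be neither full nor descending.*

*(a) If all steps are Boolean and non-isolated, then $S\ge M$.*

*(b) If all steps are Boolean and of dimension at most $k$, then $S\ge\max\{M',\ M/(k+1)-k+1\}$.*

*(c) If all steps have dimension at most $k$, then $S\ge4M/(k+1)^2$.*

*(d) If all steps are non-isolated and of dimension at most $k$, then $S\ge M/k$.*

**Proof.** Let $F_0,\dots,F_S$ be the sets of zeros along the walk, and let $X$ be their union. Extend each $F_t$ to a staircase $R_t$.

In Case II, $F_S$ contains a perfect matching, and this must be the diagonal because $F_S$ is a chain. Then $R_S(s)\ge\lfloor s/2\rfloor$. In both cases $R_0=Q^\circ$ and

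$$\|R_S-Q^\circ\|\ge M,\qquad |F_S\setminus Q^\circ|\ge M'\ge1. \tag{6.3}$$

Indeed, the distance counts the cells lying beyond $Q^\circ$ but not beyond $R_S$ on their antidiagonal. There are $mn-(N-1)$ of them in Case I, and at least $n(n+1)/2-(2n-1)$ in Case II.

(a) In a chain meeting every column, the cells of each row form an interval. For if a column lies between two cells of row $i$, it can meet the chain only in row $i$. By hypothesis, consecutive sets $F_t$ share a cell in every row. So the cells of $X$ in each row also form an interval. This interval contains column $n$. It also contains column $1$ in Case I, and the diagonal cell in Case II. Hence $|X|\ge N-1+M$, and Lemma 6.1 gives $S\ge M$.

(b) Lemma 6.1 gives $|X\setminus Q^\circ|\le S$, so $S\ge M'$ by (6.3). Pass from $R_{t-1}$ to $\min(R_{t-1},R_t)$, and from there to $R_t$ as in Lemma 6.2(b). All these staircases contain $F_{t-1}\cap F_t$, which by (2.2) consists of at least $N-1-k$ cells of $X$. The resulting sequence satisfies (6.2), and Lemma 6.3 applies.

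(c) By (2.2), $R_{t-1}$ and $R_t$ differ on at most $k$ antidiagonals. Apply Lemma 6.2(a), the triangle inequality and (6.3).

(d) The chain $F_{t-1}\cap F_t$ meets all rows and columns. So it contains $(1,1)$ and $(m,n)$, and its consecutive cells differ by at most $1$ in each index. It cannot miss two consecutive antidiagonals. Thus $|R_{t-1}(s)-R_t(s)|\le1$ for all $s$, and $\|R_{t-1}-R_t\|\le k$. Now use (6.3). ∎

## 7. Comparison of the Hungarian and simplex methods

We can now prove the table of the introduction.

**Theorem 7.1.** *Let $m\ge n>k\ge1$. Consider the least number of steps of dimension at most $k$ joining two vertices, maximized over all $m\times n$ matrices $C$ and all pairs of vertices. This number is*

*(a) exactly $(m-1)(n-1)$ for Boolean non-isolated steps;*

*(b) $\Theta(mn/k)$ for Boolean steps of any feasible length;*

*(c) $\Theta(mn/k^2)$ for steps in arbitrary directions.*

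*The implied constants are absolute. Statements (a) and (c) hold whether or not the steps are required to be full.*

**Proof.** Balinski's theorem [1] joins any two vertices by at most $(m-1)(n-1)$ edges. Together with Theorem 6.4(a), this proves (a).

The upper bounds in (b) and (c) are Theorem 4.3 with $h=\lceil k/2\rceil$. The lower bounds are Case I of Theorem 6.4. In (b) we use $S\ge M'\ge k-1$, which gives $2S\ge M/(k+1)$. ∎

If $k\to\infty$ and $k/n\to0$, the ratio of our upper and lower bounds in (b) and (c) is $1+n/m+o(1)$. If also $n/m\to0$, the two numbers are therefore asymptotic to $mn/k$ and $4mn/k^2$.

**Corollary 7.2.** *Let $n\ge3$ and $1\le k<n$, and consider $n\times n$ assignment problems started at the standard vertex. In the worst case, a shortest descending walk to an optimum through faces of dimension at most $k$ has $\Theta(n^2/k^2)$ full steps. With Boolean steps of any feasible length it has $\Theta(n^2/k)$ steps.*

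**Proof.** Use Theorem 5.1 with $r=n$ and $h=\lceil k/2\rceil$, and Case II of Theorem 6.4. Again $M'\ge k-1$. ∎

**Corollary 7.3.** *For every $n\ge3$ there is an $n\times n$ assignment problem on which the Hungarian method needs at least $(n-1)(n-2)/2$ reduction-steps. This holds for every choice of coverings, minimal or not, provided that each step keeps a zero in every row and column.*

**Proof.** Take the standard vertex of (6.1) as cost matrix. It defines the same polyhedron, and the initial reduction of rows and columns leaves it unchanged. Theorem 6.4(a) applies. ∎

Balinski's signature method [2] solves every assignment problem from the standard vertex in at most $(n-1)(n-2)/2$ pivots. So no choice of such coverings gives the Hungarian method a smaller worst-case number of steps than this edge-following method. The advantage expected in [15] does exist, but with coverings it can be guaranteed only if rows or columns are allowed to lose all their zeros for a time.

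Three questions remain open here. We have not shown that the Boolean steps in Theorem 7.1(b) can always be made full. We have no matching upper bound for Theorem 6.4(d). Finally, we do not know whether Theorem 5.1 holds from every initial vertex and without the logarithmic factor.
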